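# The Trade-off between Seeks and Data Movement in Classical Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multiplication of two $N\times N$ matrices with $M$ words of main memory moves at least $2N^3/\sqrt M$ words. We ask how much more it must move on a disk with one head if only $S$ seeks are allowed, each followed by a sequential run of any length.

Suppose that $M\to\infty$ and $N^2/M\ll S\ll\min\{N^3/M,\ N^4/M^2\}$. We show that the least data movement is
$$\frac{2N^3}{\sqrt M}+\Theta\!\left(\frac{N^6}{M^2S}\right).$$
The constant in the second term tends to 1 whenever $S$ is much smaller or much larger than $N^3/M^{3/2}$. In the latter case it tends to 3 if computing during a run is forbidden, as in the usual model of messages. Hence, when $M$ and $N^2/M$ grow, the known sharp lower bound on data movement and the known order of the lower bound on messages cannot be attained together.

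## 1 Introduction

An out-of-core algorithm pays for the words that it moves, and for every repositioning of the disk head. Mohanty [11] added the second cost, the *seek complexity*, to the external memory model of Aggarwal and Vitter [1]. In his model contiguous data of any size costs one seek.

He finds that blocked multiplication of matrices in row major order takes $\Theta(N^3/M)$ seeks, and so moves $\Theta(\sqrt M)$ words per seek. He asks whether this *data locality ratio* can be larger. He also observes that reducing one cost need not reduce the other.

We study the question behind these remarks: what is the least data movement for a given number of seeks?

### 1.1 The Model

We count in words. The disk is a line of cells with one head, and the main memory holds $M$ words. The task is to compute $C=AB$, where $A$ and $B$ are $N\times N$.

A word is either an *input word* $a_{ik}$ or $b_{kj}$, or a *partial sum* of some $c_{ij}$, that is, the sum of $a_{ik}b_{kj}$ over a nonempty set of indices $k$. A *program* is a sequence of steps of two kinds.

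- A *transfer* reads a cell into a free place in the memory, writes a word of the memory into a cell, or skips over a cell.
- A *free step* deletes a word from the memory, forms a product $a_{ik}b_{kj}$, or adds two partial sums of one $c_{ij}$. Its operands must be in the memory. A product may be stored, or added at once to a partial sum. Only sums over disjoint sets of indices are added.

Thus we consider classical multiplication, and exclude algorithms like Strassen's. Initially the memory is empty and the disk holds each input word once. At the end every $c_{ij}$ must be on the disk. In between, the program may copy and rearrange data using any amount of disk space.

The transfers are divided into *runs*. A run consists of successive transfers at cells $x,x+1,x+2,\dots$, and costs one seek. The *data movement* is the number of transfers.

A program is *blocking* if every run consists only of reads or only of writes, and no free step occurs within a run. Its runs are the messages of the sequential model of [2].

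Let $D(S)$ be the least data movement of a program with at most $S$ seeks, when $A$, $B$ and $C$ are in row major order. Let $D_{\rm bl}(S)$ be the same for blocking programs. Our lower bounds hold for every placement of the input and output.

### 1.2 Earlier Work

Hong and Kung [8] proved that $\Omega(N^3/\sqrt M)$ words must be moved. Irony, Toledo and Tiskin [9] derived this from the Loomis–Whitney inequality. Smith, Lowery, Langou and van de Geijn [12] found the sharp leading term $2N^3/\sqrt M$, and Kwasniewski et al. [10] improved the additive term. None of these bounds depends on the number of seeks.

Ballard, Demmel, Holtz and Schwartz [2] deduce that $\Omega(N^3/M^{3/2})$ messages are needed, because a message has at most $M$ words. Storage by tiles attains this order, and so already gives $\Theta(M)$ words per seek. Their deduction does not apply to runs of unbounded length.

Grohe, Koch and Schweikardt [5] prove lower bounds for joins on one tape with unbounded scans, but do not charge for the length of a scan. Bender et al. [3] study dictionaries when both seeks and transfers are charged.

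The competition between buffers and resident data is familiar. Hagmann [6] analyses it for nested loop joins, and Smith and van de Geijn [13] for a family of multilevel multiplication algorithms. These works optimise the parameters of given algorithms. We know of no earlier lower bound for all classical programs that shows how the data movement grows as seeks are removed.

### 1.3 Contributions of this Paper

Throughout, let
$$n=\frac N{\sqrt M},\qquad D_0=\frac{2N^3}{\sqrt M}=2Mn^3,\qquad X=\frac{N^6}{M^2S}=\frac{Mn^6}{S}.$$
A sequence of triples $(N,M,S)$ is *admissible* if
$$M\to\infty,\qquad n^2=o(S),\qquad S=o(n^4),\qquad S=o(n^3\sqrt M).$$
Then $n\to\infty$ too. The second condition is close to necessary, as every program makes more than $n^2/8$ seeks (Section 3.3). The last two say that $N^2+N^3/M=o(X)$. The standard algorithm of [12] exceeds $D_0$ by that order even when seeks are free.

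**Theorem 1.** *Along every admissible sequence the following hold.*

*(a) $D(S)=D_0+\Theta(X)$, with absolute constants.*

*(b) If $S/n^3\to0$ or $S/n^3\to\infty$, then $D(S)=D_0+(1+o(1))X$.*

*(c) If $S/n^3\to\infty$, then $D_{\rm bl}(S)=D_0+(3+o(1))X$.*

For $M,n\to\infty$ this has two immediate consequences.

- No program has both $(1+o(1))D_0$ transfers and $O(n^3)$ seeks, although either can be achieved alone.
- A program with $O(D_0)$ transfers moves $O(M)$ words per seek, although its runs may be arbitrarily long. Larger data locality ratios are possible only with data movement of suboptimal order.

**Corollary 2.** *Let a transfer cost 1 and a seek cost $\sigma$, where $M,\sigma\to\infty$, $M^2/N^2=o(\sigma)$ and $\sigma=o(N^2)$. If $\sigma/M$ tends to $0$ or to $\infty$, then the least cost of a program is*
$$\frac{2N^3}{M}\left(\sqrt M+(1+o(1))\sqrt\sigma\right).$$
*If $\sigma/M\to0$, the same formula holds for blocking programs with $3\sigma$ in place of $\sigma$.*

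For messages, adding the two known lower bounds gives a relative overhead of $\sigma/M$. In the range of the corollary the true overhead is asymptotic to $\sqrt{3\sigma/M}$.

### 1.4 Organisation of this Paper

Section 2 collects three lemmas. Sections 3 and 4 treat long runs ($S/n^3\to0$) and short runs ($S/n^3\to\infty$). Each gives an algorithm and then a matching lower bound. Section 5 completes the proofs.

## 2 Preliminaries

For the lower bounds we put the program in a normal form. Trace one final copy of each $c_{ij}$ back through the steps that produced it. Since only disjoint sums are added, this gives a tree with $N$ products as leaves.

Drop all arithmetic outside these trees, and turn all other transfers of partial sums into skips. Regard a partial sum as leaving its old place when it is read, written or added to another. Empty the memory at the end.

The runs are unchanged. Now every product is formed once, and partial sums are moved and merged but never duplicated or discarded. We write $D$ for the data movement of the program under discussion.

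### 2.1 Counting Products

A set $F$ of products is the edge set of a bipartite graph on their operands. The vertices may be entries of $A$ and $B$, or particular copies of entries. Isolated vertices are allowed.

**Lemma 3.** *Suppose that the graph has $\nu$ vertices, and that $F$ contributes to at most $Y$ entries of $C$.*

*(i) For all nonnegative weights $f$,*
$$\sum_{xy\in F}f(x)f(y)\le\frac{\sqrt Y}2\sum_xf(x)^2 .$$
*In particular, $|F|\le\nu\sqrt Y/2$.*

*(ii) If $\tau$ is the size of a minimum vertex cover, then $\tau\le\nu/2$ and $|F|\le\sqrt{Y\tau(\nu-\tau)}$.*

*Proof.* The graph is a disjoint union of graphs $G_k$, one for each middle index $k$. Each has at most $Y$ edges.

Let $\alpha_k$ and $\beta_k$ be the sums of $f^2$ over the two sides of $G_k$. By Cauchy–Schwarz, $G_k$ contributes at most $\sqrt{Y\alpha_k\beta_k}\le\sqrt Y(\alpha_k+\beta_k)/2$. This proves (i).

Let $G_k$ have $\nu_k$ vertices and cover number $\tau_k$. Either side is a cover, so $\tau_k\le\nu_k/2$. Neighbourhoods are independent sets, so all degrees are at most $\nu_k-\tau_k$. Hence $G_k$ has at most $\min\{Y,\tau_k(\nu_k-\tau_k)\}\le\sqrt{Y\tau_k(\nu_k-\tau_k)}$ edges. Summing and applying Cauchy–Schwarz proves (ii). ∎

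Part (i) is a weighted Loomis–Whitney inequality. The degree argument in (ii) comes from a standard proof of Mantel's theorem.

### 2.2 The Bound for One Store

The next lemma is the argument of [12], arranged to avoid an additive error. A *store* is a part of the storage that exchanges words with the rest, one at a time.

**Lemma 4.** *Suppose that a store holds at most $\mu$ words, is empty at the beginning and the end, receives $x$ input words, and sends out $y$ partial sums. Then at most $(x+y)\sqrt\mu/2$ products are formed in it.*

*Proof.* For an interval of time, let $\nu$ count the input words present at its start or received during it. Let $Y$ count the partial sums sent during it or present at its end. Call $\nu+Y$ its weight.

An empty interval has weight at most $\mu$, and one more step adds at most 1. So the time can be cut into intervals of weight $3\mu$ and a last one of weight at most $3\mu$. Each cut accounts for at most $\mu$ of the total weight $W$. Thus $W\le x+y+W/3$.

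By Lemma 3(i), an interval of weight $z\le3\mu$ contains at most $\nu\sqrt Y/2\le(z/3)^{3/2}\le z\sqrt\mu/3$ products. The total is at most $W\sqrt\mu/3\le(x+y)\sqrt\mu/2$. ∎

Taking the main memory as the store gives $D\ge D_0$.

### 2.3 Segments and Visits

Partition the disk into *segments* of $\ell$ consecutive cells. A *visit* is a maximal part of a run within one segment. A free step belongs to the visit of the latest transfer.

**Lemma 5.** *For a program with at most $S$ seeks and any integer $\ell\ge1$, the segments can be chosen so that the number of visits satisfies $V\le S+D/\ell$.*

*Proof.* A transfer that does not begin a run begins a visit for exactly one of the $\ell$ possible partitions. Average over the partitions. ∎

This is the usual averaging of crossing sequences [7].

## 3 Multiplication with Long Runs

In this section the sequence is admissible and $S/n^3\to0$. Thus $D_0=o(X)$.

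### 3.1 The Algorithm

We store slabs of $A$ with gaps into which rows of $B$ can be written. One scan of a slab then yields a whole tile of $C$. A tile of $B$, once in the memory, is delivered to each slab with a single seek.

Let $p=\lfloor\sqrt M\rfloor-1$, $m=\lceil N/p\rceil$, $u=\lfloor S/m^2\rfloor-5$ and $h=\lceil m/u\rceil$. Eventually $1\le u\le m$. Partition the matrices into $p\times p$ tiles, with smaller tiles at the borders. Group the $m$ tile rows of $A$ into at most $u$ slabs of at most $h$ tile rows each.

For each slab reserve a *track* of $N$ consecutive records. Record $k$ consists of a gap of $p$ cells, followed by room for column $k$ of the slab.

---

**Algorithm 1.** *Multiplication with long runs*

**Input:** $A$ and $B$ in row major order.
**Output:** $C=AB$ in row major order.

1. For each tile of $A$, scan its tile row and keep the tile in the memory. Write it into its track in one run through the $p$ records concerned.
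2. For $j=1,\dots,m$:
   - (a) For $k=1,\dots,m$, scan tile row $k$ of $B$ and keep $B_{kj}$. For every track, write the rows of $B_{kj}$ into their gaps in one run through the $p$ records concerned.
   - (b) For $i=1,\dots,m$, scan the track that contains tile row $i$. At each record load the gap, and multiply it by the entries of tile row $i$ as they pass, accumulating $C_{ij}$. Then write $C_{ij}$ in one run through tile row $i$ of $C$.

---

The memory needed is $p^2+p+1\le M$.

**Seek complexity.** The number of seeks is at most $2m^2+m^2(u+1)+2m^2\le S$.

**Data movement.** The scans of tracks take at most $m^3p^2(h+1)$ transfers. The runs through tile rows take at most $3m^3p^2$. The runs through $p$ records take at most $m^2(u+1)(h+1)p^2\le6m^3p^2$. The total is at most
$$m^4p^2/u+11m^3p^2=(1+o(1))X .$$

### 3.2 The Lower Bound

Apply Lemma 5 with $\ell=\lceil D/S\rceil$, so that $V\le2S$. Associate with each segment a store, consisting of the segment together with the main memory during the visits to it. Its capacity is $\ell+M$.

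The stores receive the $2N^2$ inputs at the beginning, and send out the $N^2$ results at the end. Between successive visits at most $M$ words are handed over. Lemma 4 counts each of them once: an input word at the receiver, and a partial sum at the sender. Summing over the stores,
$$N^3\le\tfrac12\sqrt{\ell+M}\,(2MS+3N^2).$$
Since $N^2=o(MS)$ and $MS=o(X)$, we obtain
$$D\ge\frac{N^6S}{(MS+\frac32N^2)^2}-(M+1)S=(1-o(1))X .$$
This proves Theorem 1(b) for $S/n^3\to0$.

### 3.3 The Least Number of Seeks

A single cut, as in [5], bounds $S$ for all $N$ and $M$. Cut the disk so that each side initially holds $N^2$ inputs. The head changes sides at most $2S$ times, so at most $Z=2SM$ words are carried across.

Each side uses at most $N^2+Z$ input entries. An entry of $C$ with products formed on both sides must have a partial sum carried across. So the numbers $Y_1,Y_2$ of entries worked on by the two sides satisfy $Y_1+Y_2\le N^2+Z$.

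Lemma 3(i) now gives $N^3\le(N^2+Z)^{3/2}/\sqrt2$. Hence $Z\ge(2^{1/3}-1)N^2$, and $S>n^2/8$.

## 4 Multiplication with Short Runs

In this section the sequence is admissible and $S/n^3\to\infty$. Thus $X=o(D_0)$. Put $\chi=1$ for general programs and $\chi=3$ for blocking programs.

### 4.1 The Algorithm

A tile of $C$ stays in the memory while the head alternates between $A$ and $B$. We stagger the two streams, so that the first half of a run uses up the buffer and the second half refills it.

Fix $\eta>0$, and let
$$q=\left\lceil(1+\eta)\frac{N^3}{MS}\right\rceil,\qquad p=\left\lfloor\sqrt{M-1}-\frac{\chi q}2\right\rfloor,\qquad m=\left\lceil\frac Np\right\rceil .$$
Then $q\to\infty$, $q=o(\sqrt M)$ and $p^2+\chi qp+1\le M$.

---

**Algorithm 2.** *Multiplication with short runs*

**Input:** $A$ and $B$ in row major order.
**Output:** $C=AB$ in row major order.

1. Store each panel of $p$ rows of $A$ column by column, and each panel of $p$ columns of $B$ row by row. Divide each panel into $\lceil N/q\rceil$ chunks of at most $q$ middle indices.
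2. For each $p\times p$ tile of $C$, do the following for $t=0,\dots,\lceil N/q\rceil$, and then write the tile.
   - (a) In one run read chunks $t$ and $t+1$, as far as they exist. Take them from the tile's panel of $A$ if $t$ is even, and from its panel of $B$ if $t$ is odd.
   - (b) If $t\ge1$, multiply chunk $t$ with chunk $t$ of the other panel, which the previous run left in the memory. Keep only chunk $t+1$ and the tile.
3. Convert $C$ to row major order.

---

A blocking program holds three chunks at once. A general program uses and deletes each word of chunk $t$ as it arrives, and deletes the old chunk before chunk $t+1$ arrives. In both cases the memory suffices.

Steps 1 and 3 are cheap. A tile row consists of $O(n)$ pieces of at most $M$ words. To permute it arbitrarily, first rewrite each piece sorted by destination piece. Then assemble each destination piece with $O(n)$ runs. For $B$, also move each tile to its panel. In all this takes $O(n^3)$ seeks and $O(N^2)$ transfers, and it is blocking.

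**Seek complexity.** The number of seeks is at most
$$m^2(\lceil N/q\rceil+2)+O(n^3)=S/(1+\eta)+o(S),$$
which is eventually at most $S$.

**Data movement.** The number of transfers is at most
$$\frac{2N^3}p+O(N^2)=D_0+(\chi+o(1))\frac{N^3q}M+O(N^2)=D_0+(1+\eta+o(1))\chi X .$$
As $\eta$ is arbitrary, this proves the upper bounds for short runs.

### 4.2 The Cost of Holding Input Words

The lower bound has two parts. Here we show that memory occupied by input words increases the data movement to first order. In Section 4.3 we show that a program with few seeks must hold many input words.

Let $R$ be the number of reads of input words, and let $E=D-R$. Each such read creates a *copy*, which lasts until it is deleted from the memory.

Fix an integer $\lambda\ge1$ and put $\delta=\lambda/M$. Cut the program just before the $(\lambda+1)$-st, $(2\lambda+1)$-st, … of these reads. This gives *epochs* $1,\dots,T$, where $T=\lceil R/\lambda\rceil$.

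A copy *crosses* a cut if it is in the memory at that cut. It is *long* if it crosses at least 10 cuts, and *short* otherwise. Let $\Lambda$ be the total number of crossings by long copies. Let $Q_w$ be the largest number of short copies in the memory at any moment of epoch $w$, its two ends included.

**Lemma 6.** *There are absolute constants $\delta_0,K>0$ such that, for every program and $\delta\le\delta_0$,*
$$D-D_0+N^2+3M\ \ge\ \frac E{20}+\frac{\delta\Lambda}{180}+(1-K\delta)\,\frac\delta2\sum_wQ_w .$$

With disjoint intervals, as in Lemma 4, a copy that crosses a boundary is counted twice. That error has the same order as the term we want. We therefore use overlapping windows with gradually varying weights, for which a short copy causes an error of only $O(\delta^2)$. The idea is borrowed from IMS localisation in spectral theory [4].

*Proof.* **Partial sums.** Call an entry of $C$ *resident* while one of its partial sums is in the memory. An *arrival* begins a period of residence and a *departure* ends one. Let there be $\gamma$ of each.

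Every departure is a write of a partial sum. All such writes but the $N^2$ final ones are matched by later reads. Hence
$$\gamma\le E,\qquad 2\gamma\le E+N^2. \tag{1}$$

**Weights.** Let $H=\lfloor2.4/\delta\rfloor$. For integers $0\le z\le H$ put
$$\varphi(z)=\min\{1,\ 20\delta z,\ 20\delta(H-z)\},$$
and put $\varphi(z)=0$ elsewhere. Let $\Phi=\sum_z\varphi(z)^2$. The value 1 is taken at least $2.3/\delta-2$ times, so $1/\Phi\le4\delta/9$ for small $\delta$.

Define unit vectors $v_w\in\ell^2(\mathbb Z)$ by $v_w(s)=\varphi(w-s)/\sqrt\Phi$. Then $\|v_{w+1}-v_w\|^2\le H(20\delta)^2/\Phi=O(\delta^2)$. So there is a $\theta=O(\delta^2)$ such that
$$(1+\theta)\langle v_w,v_{w'}\rangle\ge1\qquad\text{whenever } |w-w'|\le9. \tag{2}$$

For a copy $x$ created in epoch $w(x)$, define a vector $f_x$ as follows.

- If $x$ crosses no cut, then $f_x=v_{w(x)}$.
- If $x$ is short and crosses a cut, then $f_x=(1+\theta)v_{w(x)}$.
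- If $x$ is long, then $f_x$ is the pointwise maximum of $v_w$ over the epochs $w$ in which $x$ exists.

Let *window $s$* consist of epochs $s+1,\dots,s+H+9$. There are $T+H+8$ nonempty windows. If copies $x$ and $y$ are multiplied in epoch $w$, then
$$\sum_{s:\ w\text{ in window }s}f_x(s)f_y(s)\ge1. \tag{3}$$
To see this, replace the vector of a long operand by the smaller vector $v_w$. Each vector is now a multiple of some $v_{w'}$ with $w-9\le w'\le w$. Such a vector vanishes at every $s$ whose window misses $w$. If both indices $w'$ equal $w$, then (3) is clear. Otherwise a factor $1+\theta$ is present, and (2) applies.

Let $Y_s$ be the number of entries resident at some time in window $s$. Sum (3) over all products, and apply Lemma 3(i) in each window. We get
$$D_0\le\sum_s\sqrt{Y_s/M}\ \sum_xf_x(s)^2, \tag{4}$$
where $s$ ranges over the nonempty windows.

**The sums of squares.** An epoch creates at most $\lambda$ copies. Therefore $\sum_xf_x(s)^2\le\lambda+e_s$, where
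$$e_s=\sum_x\left(f_x(s)^2-v_{w(x)}(s)^2\right)\ge0 .$$
A short copy that crosses a cut contributes at most $3\theta\,v_{w(x)}(s)^2$ to $e_s$. There are at most $\sum_wQ_w$ such copies.

A long copy contributes at most the sum of $\left(v_{w+1}(s)^2-v_w(s)^2\right)_+$ over the cuts $(w,w+1)$ that it crosses. Since $\varphi$ is unimodal with maximum 1, this expression sums to $1/\Phi$ over all $w$ for fixed $s$, and also over all $s$ for fixed $w$. At most $M$ copies cross any cut. For small $\delta$ it follows that
$$e_s\le3\theta\lambda+\frac M\Phi\le\frac\lambda2,\qquad \sum_se_s\le3\theta\sum_wQ_w+\frac49\delta\Lambda. \tag{5}$$

**The resident entries.** Let $P_w$ be the largest number of copies in the memory during epoch $w$, with $P_w=0$ for $w\le0$. A long copy that crosses $j\ge10$ cuts is present throughout $j-1\ge0.9j$ epochs. Hence
$$\sum_wP_w\ge\sum_wQ_w+0.9\Lambda. \tag{6}$$

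Let $g_s$ be the number of departures in epoch $s+1$ plus the number of arrivals in window $s$. Then $\sum_sg_s\le(H+10)\gamma$.

At the moment when $P_{s+1}$ is attained, at most $M-P_{s+1}$ entries are resident. Any other entry counted in $Y_s$ departed earlier in epoch $s+1$, or arrives later in the window. So $Y_s\le M-P_{s+1}+g_s$, and this also holds when $s+1\le0$.

Now use $\sqrt{1+z}\le1+z/2$ and $0\le e_s\le\lambda/2$. The term of window $s$ in (4) is at most
$$\lambda+e_s-\tfrac12\delta P_{s+1}+\tfrac34\delta g_s .$$
For small $\delta$ we have $\lambda(T+H+8)\le R+3M$ and $\frac34\delta(H+10)\le1.9$. Summing over $s$ and using (5) and (6),
$$D_0\le R+3M+1.9\gamma-\left(\frac\delta2-3\theta\right)\sum_wQ_w-\left(\frac9{20}-\frac49\right)\delta\Lambda .$$
By (1), $R+1.9\gamma\le D-E/20+N^2$. The lemma follows. ∎

### 4.3 The Lower Bound

Consider a program with at most $S$ seeks. We may assume that $D\le D_0+4X$, for otherwise there is nothing to prove.

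Fix $0<\eta<\min\{\delta_0,1/(2K),1\}$. The implied constants below may depend on $\eta$. Take $\lambda=\lfloor\eta M\rfloor$. Lemma 6 and (1) give
$$E,\ \gamma,\ \Lambda,\ \sum_wQ_w=o(D_0),\qquad R\sim T\lambda\sim D_0. \tag{7}$$
In particular, $T=O(n^3)=o(S)$.

Apply Lemma 5 with $\ell=\lceil D/(\eta S)\rceil$. Then $V\le(1+\eta)S$ and $V\ell=O(D_0)$, and eventually $\ell\le M$.

#### Interleaving on the disk does not help

Call a product *internal* if both its operands were read during the visit in which it is formed. Algorithm 1 relies on products of operands read in one run. We show that the present program writes too little to do so: it has only $o(N^3)$ internal products.

Fix an integer $r\ge1$. Divide the successive visits to each segment into groups of $r$, allowing the *first* group to be smaller.

An operand of an internal product of a group was in the segment when the group began, or was written there during the group. The first groups begin with at most $2N^2$ input words in all. There are at most $V/r$ other groups, each beginning with at most $\ell$ words. There are at most $E$ writes. So the numbers of distinct operand entries of the groups sum to at most $2N^2+V\ell/r+E$.

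An entry of $C$ worked on in a visit has a partial sum that is written in that visit, or is in the memory at its end. So a group works on at most $r(M+\ell)\le2rM$ entries. By Lemma 3(i), the number of internal products is at most
$$\tfrac12\sqrt{2rM}\left(2N^2+V\ell/r+E\right)=\left(O(r^{-1/2})+o(1)\right)N^3 .$$
The constant in the $O$ does not depend on $r$. Since $r$ is arbitrary, the claim follows.

#### The other products have no small vertex cover

Let $F_w$ be the set of products of epoch $w$ that are not internal. View it as a graph on the $\nu_w\le2M$ copies that exist in the epoch. Let $\tau_w$ be its cover number, and put $d_w=\nu_w/2-\tau_w\ge0$.

Let $\kappa_w$ copies cross the cut at the start of epoch $w$, with $\kappa_1=\kappa_{T+1}=0$. By (7),
$$\sum_w\kappa_w\le\sum_wQ_w+\Lambda=o(D_0),\qquad\sum_w\nu_w=R+\sum_w\kappa_w\sim D_0 .$$
If the epoch has $\gamma_w$ arrivals, Lemma 3(ii) gives
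$$\frac{|F_w|}{\sqrt M}\le\left(1+\frac{\gamma_w}{2M}\right)\sqrt{\frac{\nu_w^2}4-d_w^2}\ \le\ \frac{\nu_w}2-\frac{d_w^2}{2M}+\frac{\gamma_w}2 .$$
The left sides sum to $(1-o(1))D_0/2$. Hence $\sum_wd_w^2=o(MD_0)$. Since $T=O(D_0/M)$, Cauchy–Schwarz yields
$$\sum_wd_w=o(D_0). \tag{8}$$

#### The cover must be carried between visits

Let $V_w$ visits meet epoch $w$. Then $\sum_wV_w\le V+T\le(1+\eta+o(1))S$.

Call a copy *confined* if it crosses no cut. At most $\kappa_w+\kappa_{w+1}$ of the copies in epoch $w$ are not confined. For each visit $j$ that meets the epoch, let $z_j$ be the number of confined copies of the epoch that are in the memory when the visit begins.

Every product of $F_w$ has an operand that was in the memory when its visit began. Therefore
$$\tau_w\le\kappa_w+\kappa_{w+1}+\sum_jz_j .$$

Confined copies are short, so $\sum_jz_j\le V_wQ_w$.

In a blocking program no copy is deleted within a run. So $z_j$ plus the number of confined copies of the epoch that are read in visit $j$ is still at most $Q_w$. In that case
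$$\sum_jz_j\le V_wQ_w-(\nu_w-\kappa_w-\kappa_{w+1}).$$

In both cases we obtain
$$V_wQ_w\ge\tfrac12\chi\nu_w-d_w-2(\kappa_w+\kappa_{w+1}).$$
Now $\nu_w\ge\lambda$ for $w<T$. By (8) we can write $V_wQ_w\ge\chi\lambda/2-\varepsilon_w$, where $\varepsilon_w\ge0$ and $\sum_w\varepsilon_w=o(T\lambda)$. This implies $\sqrt{V_wQ_w}\ge(\chi\lambda/2-\varepsilon_w)/\sqrt{\chi\lambda/2}$. By Cauchy–Schwarz and (7),
$$\sum_wV_w\cdot\sum_wQ_w\ \ge\ \Big(\sum_w\sqrt{V_wQ_w}\Big)^2\ \ge\ (1-o(1))\frac{\chi D_0^2}{2\lambda}.$$

Insert this into Lemma 6. Since $\delta/\lambda=1/M$, $D_0^2/(4MS)=X$ and $N^2+3M=o(X)$, we get
$$D-D_0\ge\left(\frac{1-K\eta}{1+\eta}-o(1)\right)\chi X .$$
Letting $\eta\to0$ completes the proof of Theorem 1(b) and (c).

## 5 The Full Trade-off

*Proof of Theorem 1(a).* Put $\rho(S)=(D(S)-D_0)/X\ge0$. Since $D(S)$ is nonincreasing, for $\omega\ge1$ we have
$$\rho(\omega S)\le\omega\rho(S),\qquad\rho(S/\omega)\ge\rho(S)/\omega .$$
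If no absolute constants existed, a diagonal choice would give an admissible sequence with $\rho\to0$ or $\rho\to\infty$. By part (b), applied to subsequences, it must have $S=\Theta(n^3)$.

Let $\omega\to\infty$ slowly. Then $\omega S$ and $S/\omega$ are admissible, and part (b) gives $\rho(\omega S)\to1$ and $\rho(S/\omega)\to1$. If $\omega$ grows slowly enough, this contradicts one of the two inequalities. ∎

*Proof of Corollary 2.* Let $S_0=\sqrt\chi\,N^3/(M\sqrt\sigma)$. The hypotheses make $S_0$ admissible, and $S_0/n^3=\sqrt{\chi M/\sigma}$. At $S=S_0$ we have $\chi X=\sigma S_0$. So Theorem 1 gives a program of cost at most $D_0+(2+o(1))\sigma S_0$, which is the stated value.

Conversely, let a program make $tS_0$ seeks. If $t\ge2$, the lower bound follows from $D\ge D_0$. If $t\le1/2$, it follows from Theorem 1 at $S_0/2$. Otherwise Theorem 1 bounds the cost below by $D_0+(t+1/t-o(1))\sigma S_0$, and $t+1/t\ge2$. ∎

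## Conclusions

In the admissible range, the optimal excess of data movement over $2N^3/\sqrt M$ is inversely proportional to the number of seeks. The constant of proportionality is $N^6/M^2$ at both ends, but the causes differ. With long runs, the operands are stored together, and the head passes over data that it does not need. With short runs, the operands stay apart, and the buffer that brings them together takes memory from $C$.

For $S=\Theta(N^3/M^{3/2})$ we have determined the excess only up to constant factors. We do not know whether it is at least $(1-o(1))X$ there too. The corresponding trade-offs for the QR decomposition and the two sided reductions studied in [11] also remain to be found.

## References

[1] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Commun. ACM* 31 (1988), 1116–1127.

[2] G. Ballard, J. Demmel, O. Holtz and O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.* 32 (2011), 866–901.

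[3] M. A. Bender et al. Small refinements to the DAM can have big consequences for data-structure design. *Proc. SPAA*, 2019.

[4] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[5] M. Grohe, C. Koch and N. Schweikardt. Tight lower bounds for query processing on streaming and external memory data. arXiv:cs/0505002, 2005.

[6] R. B. Hagmann. An observation on database buffering performance metrics. *Proc. VLDB*, 1986.

[7] F. C. Hennie. One-tape, off-line Turing machine computations. *Information and Control* 8 (1965), 553–578.

[8] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *Proc. STOC*, 1981, 326–333.

[9] D. Irony, S. Toledo and A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64 (2004), 1017–1026.

[10] G. Kwasniewski, M. Kabić, M. Besta, J. VandeVondele, R. Solcà and T. Hoefler. Red-blue pebbling revisited: near optimal parallel matrix-matrix multiplication. arXiv:1908.09606, 2019.

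[11] S. K. Mohanty. *I/O Efficient Algorithms for Matrix Computations*. PhD thesis, IIT Guwahati, 2009. arXiv:1006.1307.

[12] T. M. Smith, B. Lowery, J. Langou and R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017, 2017.

[13] T. M. Smith and R. A. van de Geijn. The MOMMS family of matrix multiplication algorithms. arXiv:1904.05717, 2019.
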